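\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\aw}{aw}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Span}{span}

\title{On the Limits of Sparse Cholesky Factors\\ for Gaussian Markov Random Fields}
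\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cholesky factor of a sparse precision matrix can be dense, so it is often replaced by a sparse triangular approximation. Equivalently, a Markov random field is replaced by a sparse Bayesian network. This step underlies Vecchia approximations, structured Gaussian variational inference, and incomplete Cholesky preconditioning. Good approximations of nearly linear size are known to exist for diagonally dominant matrices and for fields arising from elliptic equations. Do they exist for every sparse Gaussian field?

We show that they do not, even at polylogarithmic condition number. For every $\kappa\le n$ we construct an $n\times n$ precision matrix with at most seven nonzeros per row and condition number at most $\kappa$. Every triangular preconditioner with $n^2/\polylog n$ nonzeros, in any order of the variables, leaves it with condition number at least $\kappa/\polylog n$. Once $\kappa\ge\polylog n$, every Bayesian network of that size, Gaussian or not, has KL divergence at least $n/\polylog n$ from the field.

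We also identify the graphs on which approximation with few parents per variable is always possible. The number of parents needed to achieve \emph{any} error bound that is uniform over the fields on a graph is polynomially related to its treewidth, and is proportional to the treewidth for planar graphs. On lattices of dimension $p\ge3$ such a bound requires $\Omega(n^{2-2/p})$ edges, as many as exact nested dissection uses.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how well undirected Gaussian models can be approximated by directed ones. A \emph{Gaussian Markov random field} on a graph $G$ with $n$ vertices is a distribution
\[
P=N(0,\Sigma),\qquad \Theta=\Sigma^{-1},
\]
whose precision matrix $\Theta$ is \emph{supported on $G$}: its off-diagonal entries vanish outside the edges of $G$. A factorization $\Theta=B^TB$ with $B$ triangular lets us sample from $P$, evaluate its density, and solve linear systems in $\Theta$, all in time proportional to the number of nonzeros of $B$. Unfortunately, elimination creates fill. On most sparse graphs every elimination order produces $\Omega(n^2)$ nonzeros \cite{LRT79}.

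The standard response is to settle for a sparse triangular $B$ with $B^TB\approx\Theta$. In Gaussian process modeling this is the Vecchia approximation \cite{Vec88,KG21}. In variational inference it is the family of Gaussians with a sparse Cholesky factor \cite{TN18}, and in numerical linear algebra it is incomplete Cholesky preconditioning \cite{MV77}. Sparse triangular transport maps \cite{SBM18} are the nonlinear version.

There are strong guarantees for this approach. Every graph Laplacian has a constant-factor approximate Cholesky factorization of nearly linear size \cite{KS16}. Linear size suffices, even for block diagonally dominant matrices \cite{KLPSS16}. These results hold on all graphs, including the expanders on which exact elimination is worst. Nearly linear size also suffices for covariances given by Green's functions of elliptic operators \cite{SKO21}. For general sparse $\Theta$, however, we know of neither such a guarantee nor a superlinear lower bound. The classical lower bounds on fill count the nonzeros of the exact factor, and the Laplacian case shows that this count need not say anything about approximation.

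\subsection{Sparse triangular approximations}

\begin{definition}[Bayesian networks and distortion]
An \emph{ordered DAG} $\cA$ on $[n]$ consists of a total order $<$ and, for each vertex $v$, a set of \emph{parents} $A_v\subseteq\{u:u<v\}$. It has $\sum_v|A_v|$ edges. A \emph{Bayesian network on $\cA$} is a distribution $Q$ with density $\prod_v q_v(x_v\mid x_{A_v})$.

If $Q$ is Gaussian, its precision matrix is $B^TB$, where row $v$ of $B$ is supported on $A_v\cup\{v\}$ and $B_{vv}\ne0$. The \emph{distortion} of $Q$ with respect to $P$ is $\cond(B\Sigma B^T)$, the ratio of the largest to the smallest eigenvalue.
\end{definition}

The distortion is the condition number of $P$ after the change of variables $x\mapsto Bx$. It is therefore the condition number seen by conjugate gradients, Langevin dynamics or Hamiltonian Monte Carlo when they are preconditioned with $B$. We allow the order, the parents and the coefficients to depend arbitrarily on $\Theta$. Parents need not be close in $G$, and the cost of finding them is ignored.

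\begin{question}\label{q:main}
Does every sparse Gaussian Markov random field have a good approximation by a sparse Bayesian network? If not, on which graphs does such an approximation always exist?
\end{question}

\subsection{A motivating example: the butterfly}\label{sec:example}

It helps to first consider preconditioners that are applied by multiplication, with no triangular solve. Let $F_1,\dots,F_h$ be the stages of the fast Walsh--Hadamard transform on $\RR^{2^h}$. Each is an orthogonal matrix with two nonzeros per row and column. For $x=(x_0,\dots,x_h)$ define
\begin{equation}\label{eq:butterfly}
x^T\Theta x=\sum_{j=1}^h\norm{x_j-F_jx_{j-1}}^2+\epsilon\norm{x}^2 .
\end{equation}
The directions of large variance are those with $x_j=F_jx_{j-1}$ for all $j$. By the uncertainty principle, none of them is close to a sparse vector. Dense directions of large variance are a known obstacle to sparse factors of the covariance \cite{KKMR21}. Here they give a sharp bound.

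\begin{proposition}\label{prop:butterfly}
For all $d,\kappa\ge2$, there is a matrix of the form \eqref{eq:butterfly}, of dimension $n=d^{O(1)}$ and with $\cond(\Theta)\le\kappa$, such that every positive definite $T$ with at most $dn$ nonzeros has $\cond(T\Theta)=\Omega(\kappa/\log^2d)$.
\end{proposition}

The short proof is in Appendix~\ref{app:butterfly}. On graphs of bounded degree, a Chebyshev polynomial in $\Theta$ of degree proportional to $\log d$ achieves $O(1+\kappa/\log^2d)$ \cite{JMP83}, so the bound is tight.

Yet this example is easy for Bayesian networks. Draw $x_0$ with variance $1/(\epsilon(h+1))$ in each coordinate, and let $x_j$ be $F_jx_{j-1}$ plus standard noise. This network has two parents per variable and constant distortion whenever $\epsilon\le h^{-2}$. The inverse of a sparse triangular matrix can be dense, so a lower bound for Question~\ref{q:main} needs a different obstacle.

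\subsection{Main Results}

\paragraph{Failure of sparse factors at bounded degree.}
Our main theorem answers the first part of Question~\ref{q:main} in the negative, for all three usual measures of error.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\beta\in(0,1/2]$, $\kappa\ge1$ and $n\ge\beta^{-C}$, and put
\[
R=\frac{\beta^C\kappa}{(n\kappa)^{\beta}} .
\]
There is a positive definite $\Theta\in\RR^{n\times n}$, with at most seven nonzeros per row and $\cond(\Theta)\le\kappa$, such that the following holds for $P=N(0,\Theta^{-1})$. If $1\le d\le\beta^Cn$ and $Q$ is a Bayesian network with at most $dn$ edges, then:
\begin{enumerate}
\item[(a)] $\KL(P\,\|\,Q)\ge\beta^Cn\log R$;
\item[(b)] if $Q$ is Gaussian, its distortion is at least $R$;
\item[(c)] if $Q$ is Gaussian, then $\KL(Q\,\|\,P)\ge\beta^C(n/d)\log R$.
\end{enumerate}
\end{theorem}

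Part (a) concerns the objective of Vecchia approximation and maximum likelihood. Part (b) concerns preconditioning, and part (c) concerns variational inference. For constant $\beta$ and $\kappa=n$, the theorem says that $\Omega(n^2)$ nonzeros are needed to bring the condition number below $\beta^Cn^{1-2\beta}$. Taking $\beta=1/\log(n\kappa)$ gives the following.

\begin{corollary}\label{cor:polylog}
There is an absolute constant $C'$ such that, for all large $n$ and all $1\le\kappa\le n$, some $\Theta$ with at most seven nonzeros per row and $\cond(\Theta)\le\kappa$ has the following properties. Every Gaussian Bayesian network with at most $n^2/\log^{C'}n$ edges has distortion at least $\kappa/\log^{C'}n$. If $\kappa\ge\log^{C'}n$, then every Bayesian network $Q$ of that size has $\KL(P\,\|\,Q)\ge n/\log^{C'}n$.
\end{corollary}

The identity matrix has distortion at most $\kappa$. So on these fields an almost dense triangular factor improves on no preconditioning by at most a polylogarithmic factor. When $\kappa=\polylog n$, conjugate gradients solves systems in $\Theta$ in nearly linear time, so the difficulty lies entirely in the representation. The bounds are asymptotic and we have not optimized the exponents; the proof gives $C=300$.

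\paragraph{The role of treewidth.}
For the second part of Question~\ref{q:main}, we ask only for some error bound that depends on the graph alone.

\begin{definition}
The \emph{approximate width} $\aw(G)$ is the least $k$ for which there is a finite $K$ with the following property. Every Gaussian Markov random field on $G$ has a Gaussian Bayesian network with at most $k$ parents per variable and distortion at most $K$.
\end{definition}

Exact elimination along a tree decomposition gives $\aw(G)\le\tw(G)$, with $K=1$. We prove a converse.

\begin{theorem}\label{thm:treewidth}
There is an absolute constant $c>0$ such that $\aw(G)+1\ge cg$ whenever $G$ has a $g\times g$ grid minor. Consequently
\[
\tw(G)^{1/9-o(1)}\le\aw(G)\le\tw(G),
\]
and $\aw(G)+1=\Omega(\tw(G))$ on every class of graphs that excludes a fixed minor.
\end{theorem}

On lattices of dimension at least three we also determine the total number of edges.

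\begin{theorem}\label{thm:lattice}
Fix $p\ge3$, and let $G$ be the $p$-dimensional cubic lattice with $n$ vertices, where $n$ is large. For every $K$, there is a Gaussian Markov random field on $G$ for which every Gaussian Bayesian network of distortion at most $K$ has at least $c_pn^{2-2/p}$ edges. Here $c_p>0$ depends only on $p$.
\end{theorem}

Nested dissection gives an exact factor with $O(n^{2-2/p})$ nonzeros \cite{Geo73,LRT79}, so in the worst case approximation saves only a constant factor. Unlike Theorem~\ref{thm:main}, the last two theorems place no bound on the condition number of the hard field.

\section{Overview of Techniques}

\subsection{A field that no order can generate locally}

A Bayesian network can be accurate only if the parents of each variable predict it nearly as well as its whole past does. We build a field in which, \emph{for every order}, many variables are predictable from their past but not from any small part of it. The field solves a linear system with feedback,
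\begin{equation}\label{eq:feedback}
X=\rho W^TX+\text{noise}.
\end{equation}
Here $W$ is a sparse orthogonal matrix and $\rho$ is slightly less than one. The noise has a large variance $\lambda$ on a small set $E$ of coordinates, and variance one elsewhere. The matrix $W$ consists of many small butterflies, called \emph{hubs}, whose outputs are wired to one another's inputs along a random graph.

\paragraph{Most variables are predictable from their past.}
The covariance has at most $|E|$ large eigenvalues. A determinant bound then shows that, in any order, only a small fraction of the variables have large variance given their past.

\paragraph{Many variables are fresh.}
Scan the variables in order. Maintain a set $S$ of hubs that contains all variables seen so far, and that is \emph{closed}: every other hub has at most one wire into $S$. Call a variable \emph{fresh} if it lies outside $S$ when its turn comes. Small sets of hubs span few wires, so $S$ cannot become large until many fresh variables have appeared.

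\paragraph{Fresh variables are not locally predictable.}
The error of a linear predictor has the form $\langle w,X\rangle$. Its variance is at least $\lambda\norm{y_E}^2$, where $y=(I-\rho W)^{-1}w$. Think of $y$ as a wave emitted by the sources $w$. We show that sources inside $S$ cannot confine the wave of a fresh source to a small set.

The proof peels a supposed confining set in $O(\log n)$ rounds. Losing a constant factor in each round would give a result only at polynomial condition number. Because the hubs are orthogonal maps with flat entries, hubs with $D$ inputs lose only a factor $1+O(D^{-1/2})$ per round. Taking $D$ of order $\log^2n$ makes the total loss constant. Finally, sparse vectors $w$ give rise to few distinct level sets of $y$, so a single random set $E$ detects all of these waves.

\subsection{From one graph to all graphs}

As $\lambda\to\infty$, the argument becomes a statement about linear dependence among the coordinates of a subspace. This statement survives the addition of any number of auxiliary variables, provided that each is a copy of an original variable or a generic combination of two. Those are exactly the variables created when the equations are drawn in the plane. We then pass from a grid minor to the whole graph by contraction.

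\subsection{Organization}

Section~\ref{sec:related} discusses related work, and Section~\ref{sec:prelim} reduces the three measures of error to conditional variances. Section~\ref{sec:network} constructs the network, and Section~\ref{sec:failure} proves Theorem~\ref{thm:main}. Section~\ref{sec:graphs} proves Theorems~\ref{thm:treewidth} and~\ref{thm:lattice}. Section~\ref{sec:discussion} lists open questions.

\section{Further Related Work}\label{sec:related}

\paragraph{Beyond diagonal dominance.}
Cheng, Cheng, Liu, Peng and Teng \cite{CCLPT14} ask which Markov random fields can be sampled in polylogarithmic parallel time with nearly linear work, and give such a sampler for diagonally dominant precision matrices. Kyng and Zhang \cite{KZ17} show that fast solvers for slightly larger classes of matrices would give fast solvers for all linear systems. That result is a reduction between computational problems. Ours is unconditional and concerns the existence of a factor. It does not rule out other kinds of samplers or solvers.

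\paragraph{Lower bounds from treewidth.}
Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} prove that no preconditioned Lasso is sample-efficient on certain Gaussian fields over graphs of large treewidth. Their obstacle is a dense near-kernel, which on its own does not obstruct triangular solves (Section~\ref{sec:example}). Section~\ref{sec:graphs} uses two of their techniques: simulating a crossing in the plane by addition and subtraction, and contracting a branch set by placing a large multiple of its Laplacian on it.

\paragraph{Tools from codes and expanders.}
A sparse triangular factor is analogous to a sparse triangular parity-check matrix, which is what one wants for fast encoding of a low-density code \cite{RU01}. Closure operations on expanders are standard in proof complexity \cite{AR01}, and our count of fresh variables is the usual density bound for bootstrap percolation; see \cite{CFKR15}. Guruswami, Lee and Razborov \cite{GLR10} combine local uncertainty principles along an expander to build subspaces whose vectors are spread. Guruswami, Manohar and Mosheiff \cite{GMM22} show that kernels of random sparse biregular matrices contain vectors that are polynomially close to sparse in $\ell_2$. This is the kind of loss that our orthogonal hubs are designed to avoid.

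\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural unless a base is shown. We write $X\sim P$, and $X_{<v}$ for the variables that precede $v$. For $v\notin A$ we use the standard identities
\begin{align}
\Var(X_v\mid X_A)&=\min\{w^T\Sigma w:\ w_v=1,\ w\text{ is supported on }A\cup\{v\}\},\label{eq:var1}\\
\Var(X_v\mid X_A)^{-1}&=\min\{z^T\Theta z:\ z_v=1,\ z_A=0\}.\label{eq:var2}
\end{align}
The determinant of a covariance matrix is the product of the successive conditional variances, in any order. An $\ell\times\ell$ principal minor of a positive definite matrix is at most the product of its $\ell$ largest eigenvalues.

\paragraph{Butterflies.}
Let $F_j$ be the map on $\RR^{\{0,1\}^h}$ that applies $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the $j$th bit of the index. For $i<j$, the orthogonal matrix $F_j\cdots F_{i+1}$ has entries in $\{0,\pm2^{-(j-i)/2}\}$. All entries of $F=F_h\cdots F_1$ equal $\pm2^{-h/2}$.

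\paragraph{Errors and conditional variances.}
The first part of the next lemma is the usual formula for the error of a Vecchia approximation.

\begin{lemma}\label{lem:errors}
Let $Q$ be a Bayesian network on an ordered DAG $\cA$.
\begin{enumerate}
\item[(i)] We have
\[
\KL(P\,\|\,Q)\ge\frac12\sum_v\log\frac{\Var(X_v\mid X_{A_v})}{\Var(X_v\mid X_{<v})},
\]
and every term of the sum is nonnegative.
\item[(ii)] Let $J$ be a set of $\ell$ vertices with $1\le\ell\le n/2$. Let $U=\bigcup_{v\in J}(A_v\cup\{v\})$ and $U_v=\{u\in U:u<v\}$. Suppose that
\[
\Var(X_v\mid X_{U_v})\ge R_0\Var(X_v\mid X_{<v})\qquad\text{for all }v\in J .
\]
If $Q$ is Gaussian, then its distortion is at least $R_0$, and $\KL(Q\,\|\,P)\ge\frac\ell2(\log R_0-2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the chain rule, the divergence is the sum over $v$ of $\mathbb E\log\bigl(p(X_v\mid X_{<v})/q_v(X_v\mid X_{A_v})\bigr)$. Each term is smallest when $q_v$ is the conditional density of $X_v$ given $X_{A_v}$. It then equals the difference of two Gaussian entropies, which is the term displayed.

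(ii) Let $\xi=BX$. Its covariance $\Gamma=B\Sigma B^T$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$. Fix $v\in J$. Both $\xi_v-B_{vv}X_v$ and the variables $\xi_u$ with $u\in J$, $u<v$, are functions of $X_{U_v}$. Hence
\[
\prod_{i\le\ell}\mu_i\ \ge\ \det\Gamma_{JJ}\ \ge\ \prod_{v\in J}B_{vv}^2\Var(X_v\mid X_{U_v}).
\]
Since $B$ is triangular, $\Var(\xi_v\mid\xi_{<v})=B_{vv}^2\Var(X_v\mid X_{<v})$. Conditioning also on $\xi_{J^c}$ can only decrease this variance, so
\[
\prod_{v\in J}B_{vv}^2\Var(X_v\mid X_{<v})\ \ge\ \det\Cov(\xi_J\mid\xi_{J^c})\ =\ \frac1{\det(\Gamma^{-1})_{JJ}}\ \ge\ \prod_{i\le\ell}\mu_{n+1-i}.
\]
Thus $\prod_{i\le\ell}(\mu_i/\mu_{n+1-i})\ge R_0^\ell$, and in particular $\mu_1/\mu_n\ge R_0$.

Finally, $\KL(Q\,\|\,P)\ge\frac12\sum_i\phi(\mu_i)$, where $\phi(\mu)=1/\mu-1+\log\mu\ge0$. We have $\phi(\mu)\ge\log\mu-1$. We also have $\phi(\mu)\ge-\log\mu-1$, because $1/\mu+2\log\mu\ge2-2\log2>0$. Apply the first bound to the $\ell$ largest eigenvalues and the second to the $\ell$ smallest.
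\end{proof}

\section{The feedback network construction}\label{sec:network}

In this section and the next, fix integers $h\ge10$ and $n\ge D^{17}$, where
\[
D=2^h,\qquad \eta=D^{-1/2}\le\tfrac1{32},\qquad \rho=1-\eta/h .
\]
Note that $1-\eta\le\rho^h\le1$. Let $m$ be the largest even integer with $mDh\le n$, and set
\[
\sigma=\lfloor m/D^5\rfloor,\qquad s=\lceil n/D^7\rceil,\qquad k=\lfloor n/D^{17}\rfloor .
\]
Then $\sigma\ge n/(2hD^6)\ge24n/D^7\ge2s+1$, and $k\ge n/(2D^{17})$.

\subsection{Hubs and wires}

We call the elements of $[m]$ \emph{hubs}. Given permutations $\pi_a$ of $[m]$, one for each $a\in\{0,1\}^h$, draw a \emph{wire} from $u$ to $\pi_a(u)$ for every $u$ and $a$. We count wires with multiplicity, and ignore their direction unless we say otherwise.

\begin{lemma}\label{lem:graph}
There are permutations $\pi_a$ without fixed points such that every set of $t\le\sigma$ hubs spans at most $3t/2$ wires.
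\end{lemma}

\begin{proof}
Split the hubs into two halves. Choose the $\pi_a$ independently and uniformly among the permutations that exchange the halves. Fix a set of $t\le\sigma$ hubs, and let $j=\lfloor3t/2\rfloor+1$. Expose any $j$ of the $Dt$ wires that start in the set, one at a time. Each ends in the set with conditional probability at most $t/(m/2-t)\le4t/m$. So the set spans at least $j$ wires with probability at most
\[
\binom{Dt}{j}\Bigl(\frac{4t}m\Bigr)^j\le\Bigl(\frac{8Dt}m\Bigr)^j\le\Bigl(\frac{8Dt}m\Bigr)^{3t/2}.
\]
There are at most $(em/t)^t$ such sets, and $t/m\le D^{-5}$. The total failure probability is therefore at most $\sum_{t\ge1}(62/D)^t<1$.
\end{proof}

Fix such permutations. We now place a butterfly inside each hub. The set of \emph{variables} is
\[
V=\{(u,j,a):u\in[m],\ 0\le j<h,\ a\in\{0,1\}^h\},
\]
and we use $(u,h,a)$ as a second name for $(\pi_a(u),0,a)$. We identify this variable with the wire from $u$ to $\pi_a(u)$. Hub $u$ \emph{touches} the variables $(u,j,a)$ with $0\le j\le h$, and it \emph{owns} those with $1\le j\le h$. Every variable has exactly one owner. A wire is touched by its two ends, and any other variable only by its owner.

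For $y\in\RR^V$, write $y_{u,j}\in\RR^D$ for layer $j$ of hub $u$. Thus $y_{u,0}$ and $y_{u,h}$ are the values on the incoming and outgoing wires of $u$. Define $W$ and $M$ by
\[
(Wy)_{u,j}=F_jy_{u,j-1}\quad(1\le j\le h),\qquad M=I-\rho W .
\]
Then $W$ is orthogonal, and $M$ has three nonzeros in each row and column. Moreover,
\begin{equation}\label{eq:Mnorm}
\norm M\le2,\qquad\norm{M^{-1}}^2\le(1-\rho)^{-2}=h^2D\le D^2/4 .
\end{equation}
If $w=My$, then solving the equations of hub $u$ layer by layer gives
\begin{equation}\label{eq:hub}
y_{u,h}=\rho^hFy_{u,0}+\sum_{j=1}^h\rho^{h-j}F_h\cdots F_{j+1}\,w_{u,j},
\end{equation}
where the empty product is the identity.

\subsection{Closed sets and fresh variables}

\begin{definition}
A set $S$ of hubs is \emph{closed} if every hub outside $S$ has at most one wire joining it to $S$. A variable is \emph{covered} by $S$ if some hub of $S$ touches it.
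\end{definition}

Theorem~\ref{thm:main} needs the next lemma only for singletons. Pairs are used in Section~\ref{sec:graphs}.

\begin{lemma}\label{lem:fresh}
Let $O_1,O_2,\dots$ be a finite sequence of sets, each with at most two variables, whose union is $V$. Call an index $t$ \emph{fresh} if some closed set covers all of $O_1\cup\dots\cup O_{t-1}$ but not all of $O_t$. Then at least $3n/D^7$ indices are fresh.
\end{lemma}

\begin{proof}
Start with the closed set $S=\emptyset$ and process the indices in order. If $S$ covers $O_t$, do nothing. Otherwise $t$ is fresh. In that case add to $S$, one at a time, the owners of the uncovered variables of $O_t$, and call these hubs \emph{seeds}. Then, while some hub outside $S$ has at least two wires to $S$, add it. Afterwards $S$ is closed and covers $O_1\cup\dots\cup O_t$.

At the end every hub is in $S$, because only $u$ touches $(u,1,a)$. Suppose that $b$ of the first $\sigma$ hubs added are seeds. Each of the other $\sigma-b$ has at least two wires to hubs added before it. Lemma~\ref{lem:graph} gives $2(\sigma-b)\le3\sigma/2$, so $b\ge\sigma/4$. A fresh index contributes at most two seeds, so at least $\sigma/8\ge3n/D^7$ indices are fresh.
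\end{proof}

\subsection{Uncovered sources cannot be confined}

We need a form of the uncertainty principle \cite{DS89} whose constant is close to one.

\begin{lemma}\label{lem:uncertainty}
Let $z\in\RR^D$ and $r=(z,\rho^hFz)\in\RR^{2D}$. For every set $J$ of at most six coordinates, $\norm{r_J}^2\le e^{10\eta}\norm{r_{J^c}}^2$.
\end{lemma}

\begin{proof}
The coordinates in $J$ correspond to $i$ rows of the identity and $j$ rows of $F$, with $i+j\le6$. The Gram matrix of these rows is the identity plus off-diagonal blocks with entries $\pm\eta$. Its norm is at most $1+\eta\sqrt{ij}\le1+3\eta$, so $\norm{r_J}^2\le(1+3\eta)\norm z^2$. Since $\norm r^2\ge(2-2\eta)\norm z^2$, we get $\norm{r_{J^c}}^2\ge(1-5\eta)\norm z^2$. For $\eta\le1/32$ we have $(1+3\eta)/(1-5\eta)\le1+10\eta\le e^{10\eta}$.
\end{proof}

Let $\tail(y)$ be the sum of the squares of the entries of $y$, omitting the $s$ largest in absolute value. The next lemma is the main step of the proof. It places no restriction on the covered entries of $w$.

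\begin{lemma}\label{lem:wave}
Let $S$ be closed, and let $v$ be a variable not covered by $S$. Suppose that $w=My$ vanishes on every uncovered variable other than $v$. Then
\[
\tail(y)\ge\frac{w_v^2}{10\,n^{15\eta}} .
\]
\end{lemma}

\begin{proof}
Let $u^*\notin S$ be the owner of $v$. For a set $Z$ of hubs disjoint from $S$, let $\Phi(Z)$ be the sum of $y_e^2$ over the wires $e$ that join $Z$ to a hub outside $Z\cup S$.

\emph{Step 1: enclosing the large entries.}
Let $Z_0$ consist of $u^*$ and all hubs outside $S$ that touch one of the $s$ largest entries of $y$. Then $|Z_0|\le2s+1\le\sigma$. A wire counted in $\Phi(Z_0)$ has an end outside $Z_0\cup S$, so it is not one of those entries. Hence
\[
\Phi(Z_0)\le\tail(y).
\]

\emph{Step 2: peeling.}
Let $u^*\in Z\subseteq Z_0$. Let $L$ be the set of hubs in $Z\setminus\{u^*\}$ that have at most five wires to $Z$. We claim that
\begin{equation}\label{eq:peel}
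\Phi(Z\setminus L)\le e^{10\eta}\Phi(Z).
\end{equation}
Take $u\in L$. Among the variables owned by $u$, the vector $w$ can be nonzero only on an outgoing wire to $S$. By \eqref{eq:hub}, the vector $r=(y_{u,0},\rho^hFy_{u,0})$ therefore agrees with $y$ on every wire of $u$ that does not join $u$ to $S$. At most six wires join $u$ to $Z\cup S$. Applying Lemma~\ref{lem:uncertainty} to these wires gives
\[
\sum_{e\text{ joining }u\text{ to }Z}y_e^2\ \le\ e^{10\eta}\sum_{e\text{ joining }u\text{ to }(Z\cup S)^c}y_e^2 .
\]
When we pass from $\Phi(Z)$ to $\Phi(Z\setminus L)$, we lose the terms on the right and gain only terms on the left. Summing over $u\in L$ proves \eqref{eq:peel}.

By Lemma~\ref{lem:graph}, the degrees inside $Z$ sum to at most $3|Z|$. So $|Z\setminus L|\le|Z|/2+1$, and each round at least halves $|Z|-2$. If $|Z|=2$, then $Z$ spans at most three wires and $Z\setminus L=\{u^*\}$. We thus reach $\{u^*\}$ from $Z_0$ in at most $\log_2m+2$ rounds, and
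\[
\Phi(\{u^*\})\le e^{10\eta(\log_2m+2)}\Phi(Z_0)\le2n^{15\eta}\tail(y).
\]

\emph{Step 3: the last hub.}
Write $v=(u^*,j,a)$ with $1\le j\le h$, and let $g$ be column $a$ of $F_h\cdots F_{j+1}$, a unit vector. At most one wire joins $u^*$ to $S$. That wire is covered, so it is not $v$. Define a vector $f$ as follows.
\begin{itemize}
\item If there is no such wire, let $f=0$.
\item If it is the outgoing wire $(u^*,h,a')$, let $f$ be the standard basis vector with index $a'$. Then $\langle f,g\rangle=0$ if $j=h$, and $|\langle f,g\rangle|\le2^{-(h-j)/2}$ if $j<h$.
\item If it is the incoming wire $(u^*,0,a')$, let $f$ be column $a'$ of $F$. Then $\langle f,g\rangle$ is an entry of $F_j\cdots F_1$, so $|\langle f,g\rangle|\le2^{-j/2}$.
\end{itemize}
In each case, $g$ has squared distance at least $1/2$ from the span of $f$. Let $y_{\rm in}$ and $y_{\rm out}$ be $y_{u^*,0}$ and $y_{u^*,h}$, with the entry on the wire to $S$ set to zero. By \eqref{eq:hub}, for some scalar $\alpha$,
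\[
\rho^{h-j}w_v\,g+\alpha f=y_{\rm out}-\rho^hFy_{\rm in}.
\]
The left side has squared norm at least $(1-\eta)^2w_v^2/2$. The right side has squared norm at most $2\Phi(\{u^*\})$. Hence $w_v^2\le5\Phi(\{u^*\})\le10n^{15\eta}\tail(y)$.
\end{proof}

\section{Failure of sparse Bayesian networks}\label{sec:failure}

\subsection{Choosing the noisy coordinates}

\begin{lemma}\label{lem:sample}
There is a set $E\subseteq V$ with $|E|\le2n/D^8$ such that, whenever $My$ has at most $k$ nonzero entries,
\[
\norm{y_E}^2\ge\frac{\tail(y)}{2D^8}.
\]
\end{lemma}

\begin{proof}
Consider the level sets $I_t(y)=\{i:|y_i|>t\}$, where $t\ge0$ and $w=My$ has at most $k$ nonzero entries. Fix a support of size $k$ for $w$. The level set is determined by which of the $2|V|$ linear forms $\pm y_i-t$ in $(w,t)\in\RR^{k+1}$ are positive. By the Sauer--Shelah lemma there are at most $(2en/(k+1))^{k+1}$ possibilities. Summing over supports, the number of level sets is at most
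\[
(2en/k)^{3k}\le D^{54k}\le\exp\bigl(n/(16D^{15})\bigr).
\]

Put each variable into $E$ independently with probability $\delta=D^{-8}$. By the Chernoff bound, a set $I$ with $|I|\ge s$ has $|I\cap E|<\delta|I|/2$ with probability at most $e^{-\delta s/8}\le\exp(-n/(8D^{15}))$. So with probability greater than $1/2$ this happens for no level set. By Markov's inequality, $|E|\le2\delta n$ with probability at least $1/2$. Fix $E$ with both properties. Then
\[
\norm{y_E}^2=\int_0^\infty2t\,|I_t(y)\cap E|\,dt\ \ge\ \frac\delta2\int_0^\infty2t\,\bigl(|I_t(y)|-s\bigr)_+\,dt=\frac\delta2\tail(y).\qedhere
\]
\end{proof}

Fix such a set $E$. Since $20\le D$, Lemmas~\ref{lem:wave} and~\ref{lem:sample} together give the following.

\begin{proposition}\label{prop:local}
Let $S$ be closed, let $v$ be uncovered, and let $A$ be a set of fewer than $k$ covered variables. If $w$ is supported on $A\cup\{v\}$ and $w_v=1$, then
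\[
\norm{(M^{-1}w)_E}^2\ge D^{-9}n^{-15\eta}.
\]
\end{proposition}

\subsection{The field and its conditional variances}

For $\lambda\ge1$, let $\Lambda$ be the diagonal matrix with entries $\lambda$ on $E$ and $1$ elsewhere. Define
\[
\Theta=M\Lambda^{-1}M^T,\qquad\Sigma=M^{-T}\Lambda M^{-1}.
\]
This is the field \eqref{eq:feedback}, with noise covariance $\Lambda$. To reach dimension $n$ we append $n-|V|$ independent standard Gaussians. Conditioning on these has no effect on the variables in $V$.

Each row of $M$ meets three columns, and each of these has two further nonzeros. So $\Theta$ has at most seven nonzeros per row. By \eqref{eq:Mnorm}, the eigenvalues of $\Sigma$ lie in $[1/4,\lambda D^2/4]$, and hence
\begin{equation}\label{eq:cond}
\cond(\Theta)\le\lambda D^2 .
\end{equation}
Since $\Lambda-I$ has rank at most $|E|$, all but $|E|$ eigenvalues of $\Sigma$ are at most $D^2/4$.

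\begin{lemma}\label{lem:global}
In every order, at most $n/D^7$ variables satisfy $\Var(X_v\mid X_{<v})>D^2\lambda^{2/D}$.
\end{lemma}

\begin{proof}
Let $J$ be the set of these variables, and suppose it is nonempty. Conditioning only on the earlier members of $J$ can only increase the variances. Therefore
\[
\bigl(D^2\lambda^{2/D}\bigr)^{|J|}<\det\Sigma_{JJ}\le\lambda^{|E|}D^{2|J|}.
\]
It follows that $|J|<D|E|/2\le n/D^7$.
\end{proof}

\begin{lemma}\label{lem:localvar}
In every order, at least $3n/D^7$ variables $v$ have the following property. For every set $A$ of fewer than $k$ predecessors of $v$,
\[
\Var(X_v\mid X_A)\ge\lambda D^{-9}n^{-15\eta}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fresh} to the singletons of $V$, in the given order. If $v$ is fresh, then some closed set covers all its predecessors in $V$ but does not cover $v$. Since $w^T\Sigma w\ge\lambda\norm{(M^{-1}w)_E}^2$ for $w\in\RR^V$, the bound follows from \eqref{eq:var1} and Proposition~\ref{prop:local}.
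\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $C=300$, and let $D$ be the least power of two with $15D^{-1/2}\le\beta$. Then $2^{10}\le D\le450/\beta^2\le\beta^{-11}$, so $n\ge D^{17}$. If $R\le1$, the theorem holds with $\Theta=I$. Otherwise $\kappa>D^2$, and we use the field above with $\lambda=\kappa/D^2$. By \eqref{eq:cond}, $\cond(\Theta)\le\kappa$.

Let $Q$ be a Bayesian network on an ordered DAG with at most $dn$ edges. At most $n/D^7$ variables have $dD^7$ or more parents. Remove these, and the variables of Lemma~\ref{lem:global}, from the variables provided by Lemma~\ref{lem:localvar}. A set $J_0$ of at least $n/D^7$ variables remains. For $v\in J_0$ and any set $A$ of fewer than $k$ predecessors of $v$,
\begin{equation}\label{eq:ratio}
\frac{\Var(X_v\mid X_A)}{\Var(X_v\mid X_{<v})}\ \ge\ \frac{\lambda^{1-2/D}}{D^{11}n^{15\eta}}\ \ge\ \frac{\kappa}{D^{13}(n\kappa)^\beta}\ \ge\ e^2R .
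\end{equation}
Here we used $2/D\le15\eta\le\beta$.

Since $d\le\beta^Cn\le n/(4D^{24})$, we have $2dD^7\le k$. So \eqref{eq:ratio} applies with $A=A_v$ for every $v\in J_0$. Lemma~\ref{lem:errors}(i) gives $\KL(P\,\|\,Q)\ge\frac n{2D^7}\log R$, which proves (a).

Now let $\ell=\lfloor k/(2dD^7)\rfloor$. Then $1\le\ell\le n/D^7$ and $\ell\ge n/(8dD^{24})$. Choose any $J\subseteq J_0$ of size $\ell$. The set $U$ of Lemma~\ref{lem:errors}(ii) has size at most $\ell(dD^7+1)\le k$, so each $U_v$ with $v\in J$ has fewer than $k$ elements. By \eqref{eq:ratio}, that lemma applies with $R_0=e^2R$. If $Q$ is Gaussian, its distortion is therefore at least $R$, and
\[
\KL(Q\,\|\,P)\ge\frac\ell2\log R\ge\frac{n}{16dD^{24}}\log R\ge\beta^C\,\frac nd\log R .
\]
This proves (b) and (c). \qed

\section{Extending to lattices and graphs of large treewidth}\label{sec:graphs}

For a precision matrix $\Theta$ and an ordered DAG $\cA$, let
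\[
\gap(\Theta,\cA)=\max_v\frac{\Var(X_v\mid X_{A_v})}{\Var(X_v\mid X_{<v})}.
\]
By Lemma~\ref{lem:errors}(ii) with $\ell=1$, every Gaussian Bayesian network on $\cA$ has distortion at least $\gap(\Theta,\cA)$.

\begin{definition}
A graph $G$ is \emph{$b$-hard} if, for every $K$, there is a positive definite $\Theta$ supported on $G$ with the following property. Every ordered DAG with $\gap(\Theta,\cA)\le K$ has at least $b$ vertices with at least $b$ parents each.
\end{definition}

If $G$ is $b$-hard, then $\aw(G)\ge b$, and any uniform bound on the distortion requires at least $b^2$ edges.

\subsection{Hardness from a kernel}

Use the network of Section~\ref{sec:network} with $h=10$. Take $n\ge D^{17}$ to be a multiple of $2Dh$, so that $|V|=n$. In this section $n$ always denotes the size of the network. With $E$ as in Lemma~\ref{lem:sample}, define
\[
\cK=\{x\in\RR^V:(M^Tx)_i=0\text{ for all }i\notin E\}.
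\]
This subspace has dimension $|E|$. Each of its defining equations involves three variables, and each variable occurs in at most three equations.

We regard the coordinates $x_i$ as linear functionals on $\cK$, and take all spans in the dual of $\cK$. Since $\langle My,x\rangle=\langle y,M^Tx\rangle$, the functional $\langle My,\cdot\rangle$ vanishes on $\cK$ exactly when $y_E=0$. Proposition~\ref{prop:local} therefore shows that, for any closed set,
\begin{equation}\label{eq:span}
x_v\notin\Span(x_A)\quad\text{if $v$ is uncovered, $A$ is covered, and $|A|<k$.}
\end{equation}

Fix $\theta\ne0$ such that, for all $i,j\in V$ and $A\subseteq V$, the functional $x_i+\theta x_j$ lies in $\Span(x_A)$ only if both $x_i$ and $x_j$ do. Such a $\theta$ exists, because each triple $(i,j,A)$ excludes at most one value. An \emph{extension} is a finite family of functionals $(f_v)$, each of the form $x_i$ or $x_i+\theta x_j$, that includes every $x_i$. Repetitions are allowed.

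\begin{lemma}\label{lem:kernel}
Let $(f_v)$ be an extension indexed by the vertices of $G$. Suppose that a positive semidefinite $\Theta_0$ supported on $G$ has kernel $\{(f_v(x))_v:x\in\cK\}$. Then $G$ is $(k/2)$-hard.
\end{lemma}

\begin{proof}
Let $Y$ have precision matrix $\Theta_0+\epsilon I$. By \eqref{eq:var2}, as $\epsilon\to0$ the quantity $\Var(Y_v\mid Y_A)^{-1}$ tends to $\min\{z^T\Theta_0z:z_v=1,\ z_A=0\}$. This minimum is attained, and it is zero exactly when $f_v\notin\Span(f_A)$. There are finitely many ordered DAGs. So, given $K$, we can choose $\epsilon$ such that every $\cA$ with $\gap(\Theta_0+\epsilon I,\cA)\le K$ satisfies
\begin{equation}\label{eq:implication}
f_v\in\Span(f_{<v})\quad\Longrightarrow\quad f_v\in\Span(f_{A_v}).
\end{equation}

Fix such an $\cA$. Let $O_v$ be the set of one or two variables that appear in $f_v$, and apply Lemma~\ref{lem:fresh} to these sets in the order of $\cA$. Let $v$ be fresh, and suppose that $|A_v|<k/2$. Then $A=\bigcup_{u\in A_v}O_u$ has fewer than $k$ elements, and some closed set covers $A$ but not all of $O_v$. By \eqref{eq:span} and the choice of $\theta$, the functional $f_v$ is not in $\Span(x_A)$, which contains $\Span(f_{A_v})$. By \eqref{eq:implication}, $f_v$ is then independent of all its predecessors.

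At most $\dim\cK\le n/D^7$ functionals can be independent of their predecessors. So at least $2n/D^7\ge k/2$ fresh vertices have at least $k/2$ parents.
\end{proof}

\subsection{Passing to larger graphs}

The construction in the next proof is that of \cite{KKMR21}. We need to check that it preserves conditional variances, since parents may be chosen anywhere inside the branch sets.

\begin{lemma}\label{lem:minor}
If $H$ is $b$-hard and $H$ is a minor of $G$, then $G$ is $b$-hard.
\end{lemma}

\begin{proof}
Given $K$, let $\Theta$ witness the hardness of $H$ for $2K$, and let $X\sim N(0,\Theta^{-1})$. For each vertex $i$ of $H$, let $Z_i$ be its connected branch set in $G$, and pick $r_i\in Z_i$. For each edge $ij$ of $H$, pick adjacent vertices $r_{ij}\in Z_i$ and $r_{ji}\in Z_j$. Define $\Theta_t$, supported on $G$, by
\[
z^T\Theta_tz=\sum_i\Theta_{ii}z_{r_i}^2+2\sum_{\text{edges }ij}\Theta_{ij}z_{r_{ij}}z_{r_{ji}}+t\sum_i\ \sum_{\text{edges }uu'\text{ in }Z_i}(z_u-z_{u'})^2+\sum_{u\notin\bigcup_iZ_i}z_u^2 .
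\]
Vertices outside the branch sets are independent of all others, and we ignore them. Use the coordinates $x_i=z_{r_i}$ and $\zeta_u=\sqrt t\,(z_u-z_{r_i})$ for $u\in Z_i\setminus\{r_i\}$. As $t\to\infty$, the form converges to $x^T\Theta x$ plus a positive definite form in $\zeta$. Hence $\Theta_t$ is positive definite for large $t$. In these coordinates, the covariance of $Y\sim N(0,\Theta_t^{-1})$ converges to that of $(X,\zeta)$, where $\zeta$ is nondegenerate and independent of $X$.

For a set $A$ of vertices of $G$, let $\bar A$ index the branch sets that meet $A$. Conditioning on $Y_A$ is the same as conditioning on one member of $A$ from each of these branch sets, together with $\sqrt t$ times its differences from the other members. In the limit the former become $X_{\bar A}$, and the latter become linearly independent functions of $\zeta$. Thus, for $v\in Z_i$ with $i\notin\bar A$,
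\begin{equation}\label{eq:limit}
\Var(Y_v\mid Y_A)\longrightarrow\Var(X_i\mid X_{\bar A}).
\end{equation}

An ordered DAG $\cA$ on the vertices of $G$ induces one, $\bar\cA$, on the vertices of $H$. Order the branch sets by their first vertices. If $v$ is the first vertex of $Z_i$, give $i$ the parents $\overline{A_v}$. Apply \eqref{eq:limit} to the parents and to the predecessors of each such $v$. For large $t$ we get $\gap(\Theta,\bar\cA)\le2\gap(\Theta_t,\cA)$ for all of the finitely many $\cA$. Since $|\overline{A_v}|\le|A_v|$, the matrix $\Theta_t$ witnesses the hardness of $G$ for $K$.
\end{proof}

\subsection{The planar grid}

\begin{proof}[Proof of Theorem~\ref{thm:treewidth}]
We draw the equations of $\cK$ in the plane. Along a horizontal line, place a vertex for each variable and a triangle for each equation. Impose each equation on the three corners of its triangle. Join each corner to the corresponding variable by a path, and require equal values at the two ends of every edge of the path.

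There are at most $3n$ paths. Give each its own two columns and its own row, so that it runs down, across and up. The drawing fits in an $O(n)\times O(n)$ square. Apart from shared endpoints, two paths meet only at perpendicular crossings.

We remove the crossings by addition and subtraction, as in \cite{KKMR21}. Cut the two paths at a crossing, and call the four loose ends $a,b,a',b'$ in cyclic order. Add a central vertex $z$ and the equations
\[
z=a+\theta b,\qquad z=a'+\theta b,\qquad z=a'+\theta b' .
\]
They are supported on three triangles around $z$. They are equivalent to $a=a'$, $b=b'$ and $z=a+\theta b$.

Let $H$ be the resulting plane graph, and let $\Theta_0$ be the sum of the squares of all the equations. Each equation lives on an edge or a triangle, so $\Theta_0$ is supported on $H$. Its kernel is $\{(f_v(x))_v:x\in\cK\}$ for an extension $(f_v)$. By Lemma~\ref{lem:kernel}, $H$ is $(k/2)$-hard, and $k=\Omega(n)$ because $D$ is constant.

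Each gadget is a plane graph of constant size, whose paths attach on its outer face in the same cyclic order as in the drawing. After refining the grid by a constant factor, we can realize each gadget as a minor inside its own block. So $H$ is a minor of an $O(n)\times O(n)$ grid. For large $g$, choose $n$ proportional to $g$ and apply Lemma~\ref{lem:minor}. This gives $\aw(G)=\Omega(g)$. Small $g$ are covered by decreasing $c$.

The consequences follow from two grid minor theorems. There are constants $c_1,c_2$ such that every graph of treewidth at least $c_1g^9\log^{c_2}g$ has a $g\times g$ grid minor \cite{CT21}. A graph $G$ that excludes a fixed minor has a grid minor of side $\Omega(\tw(G))$ \cite{DH08}.
\end{proof}

\subsection{Lattices in three or more dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Let $H$ be the graph on $V$ with one triangle for each equation of $\cK$. It has $n$ vertices and maximum degree at most six. By Lemma~\ref{lem:kernel}, applied to the extension $(x_i)_{i\in V}$, it is $\Omega(n)$-hard. By Lemma~\ref{lem:minor}, it suffices to show that $H$ is a minor of the $p$-dimensional lattice of side $O(n^{1/(p-1)})$. Indeed, for a lattice with $N$ vertices we can then take $n=\Omega(N^{1-1/p})$, and $\Omega(N^{2-2/p})$ edges are required.

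This embedding is standard, and we include the argument. Let $q=\lceil(6n)^{1/(p-1)}\rceil$, and fix a Hamiltonian path through the sites of $[q]^{p-1}$. In the bottom layer, assign six consecutive sites of this path to each vertex of $H$ and join them. In the top layer, assign two consecutive sites to each edge of $H$ and join them. It remains to connect each site of an edge to its own site of the corresponding endpoint, by disjoint paths.

Every permutation of $[q]^{p-1}$ is a product of $O(q)$ rounds, each of which exchanges disjoint pairs of adjacent sites \cite{ACG94}. Space the sites three steps apart, and give each the box of side three around it. One round then fits in three layers, with each exchange staying inside its two boxes. In the first layer, one path steps aside in a second horizontal direction, which exists because $p\ge3$, and moves across. In the second layer, the other path moves straight across. In the third, the first path steps back into place. The total height is $O(q)$, as required.
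\end{proof}

\section{Discussion}\label{sec:discussion}

Sparsity of a precision matrix does not imply the existence of a sparse approximate Cholesky factor, even when the condition number is polylogarithmic. Some further structure, such as diagonal dominance, ellipticity or small treewidth, is needed. Our example \eqref{eq:feedback} is also a stable linear structural equation model with two parents per variable. So removing feedback from such a model can raise its number of edges from linear to nearly quadratic, even if a large error is tolerated.

We have not ruled out Bayesian networks with arbitrary latent variables, or products of many sparse factors. These are general linear circuits, and at polylogarithmic condition number polynomial approximation does give small ones. Whether they are small at polynomial condition number is open. It would also be interesting to find the right power of $\log n$ in Corollary~\ref{cor:polylog}, and to decide whether approximation can improve on the $O(n\log n)$ edges of nested dissection on the planar grid.

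\appendix
\section{Proof of Proposition~\ref{prop:butterfly}}\label{app:butterfly}

Let $h$ be the least positive integer with $2^{h/2}\ge2d(h+1)$. Then $h=O(\log d)$ and $n=(h+1)2^h=d^{O(1)}$. The sum in \eqref{eq:butterfly} is at most $4\norm x^2$, so the choice $\epsilon=4/(\kappa-1)$ gives $\cond(\Theta)\le\kappa$.

Let $K=\cond(T\Theta)$, and rescale $T$ so that $T\preceq\Sigma\preceq KT$. Some index $i$ in layer $0$ has at most $d(h+1)\le2^{h/2}/2$ nonzeros in its column $z=(z_0,\dots,z_h)$ of $T$. Since $T\Theta T\preceq T$, we have $z^T\Theta z\le T_{ii}$. By sparsity,
\[
|\langle z_h,Fz_0\rangle|\le2^{-h/2}\norm{z_0}_1\norm{z_h}_1\le\tfrac12\norm{z_0}\norm{z_h}.
\]
The $F_j$ are orthogonal, so the triangle inequality and Cauchy--Schwarz give
\[
T_{ii}\ \ge\ z^T\Theta z\ \ge\ \frac{\norm{z_h-Fz_0}^2}h\ \ge\ \frac{\norm{z_0}^2+\norm{z_h}^2}{2h}\ \ge\ \frac{T_{ii}^2}{2h}.
\]
Hence $T_{ii}\le2h$.

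Now let $x_0$ be the standard basis vector with index $i$, and let $x_j=F_jx_{j-1}$. Then $x^T\Theta x=\epsilon(h+1)$, so \eqref{eq:var2} gives $\Sigma_{ii}\ge1/(\epsilon(h+1))$. We conclude that
\[
K\ge\frac{\Sigma_{ii}}{T_{ii}}\ge\frac{\kappa-1}{8h(h+1)}=\Omega\Bigl(\frac{\kappa}{\log^2d}\Bigr),
\]
which proves the proposition. \qed

\end{document}
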